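# THE INTEGRATED MEAN SQUARED ERROR OF JACKKNIFE SPLINE AVERAGING AND A SHARP THRESHOLD FOR ITS OPTIMALITY

Claude

*Autonomous unpublished manuscript*

This paper finds the exact order of the integrated mean squared error (IMSE) of jackknife model averaging over regression splines with equally spaced knots, a list of models which is not nested. We assume sub-Gaussian errors, a Hölder-$\tfrac12$ design density bounded away from zero on the $q$-dimensional cube, and a list long enough to reach the rate-optimal number of knots. Let $p$ be the lowest spline order on the list. Suppose that the regression function has $p+\tfrac12$ derivatives and is not a polynomial of degree below $p$ in each variable. Then the IMSE has the order of the oracle IMSE plus $n^{-(2p+q)/(2p+q+1)}$, and the jackknife weights are asymptotically optimal if and only if the first term dominates. With one regressor they are never optimal. If, in addition, the list contains two or more orders and the regression function is smooth enough, averaging converges at a polynomially slower rate than cross-validated selection from the same list. A linear penalty on the weights removes this disadvantage.

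## 1. INTRODUCTION

This paper determines the rate of convergence of jackknife model averaging (JMA) of regression splines. Hansen (2015) approximated the IMSE of averaging series estimators uniformly over the weight simplex. That approximation supports two conclusions: averaging can improve on selection, and the cross-validated weights of Hansen and Racine (2012) and Hansen (2014) are asymptotically as good as the best infeasible weights. The analysis takes the models to be nested in order to simplify the calculations. Splines with $1,2,3,\dots$ equally spaced knots are not nested. We show that for such lists the second conclusion can fail, to the point that the feasible averaging estimator has a worse rate than selection.

Let $R_n$ be the smallest IMSE attainable with nonrandom weights, $p$ the lowest spline order on the list, and $q$ the number of regressors. Under the conditions summarized in the abstract (Assumptions 1–3), Theorem 3 shows that the IMSE of JMA is of exact order

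$$R_n+n^{-(2p+q)/(2p+q+1)}.$$

It also shows that JMA is asymptotically optimal if and only if $nR_n/n^{1/(2p+q+1)}\to\infty$. Selection benefits from the highest order on the list, whereas JMA is limited by the lowest. For one regressor and any fixed nonlinear regression function with five continuous derivatives, our results give the following rates.

| Splines on the list | Cross-validated selection | JMA (exact order) | Penalized JMA |
|---|---|---|---|
| linear, quadratic, cubic | $O(n^{-8/9})$ | $n^{-5/6}$ | $O(n^{-9/10}\log^{1/5}n)$ |
| the same, plus piecewise constant | $O(n^{-8/9})$ | $n^{-3/4}$ | $O(n^{-9/10}\log^{1/5}n)$ |

The JMA rates are unchanged when the regression function is a quadratic, although the list then contains a correct parametric model.

Sufficient conditions for optimal weight choice without nesting are given by Wan, Zhang, and Zou (2010), Hansen and Racine (2012), and Zhang (2021). Bellec (2018) and Peng (2025, 2026) obtain oracle inequalities and minimax results for Mallows averaging, with worst-case remainders governed by the number of models. Peng and Yang (2022) and Cui and Yang (2026) compare the averaging and selection oracles. Breiman (1996) found empirically that stacking improves on selection, and Chen, Klusowski, and Tan (2023) prove a result of this kind for nested models. The closest negative result is that of Lecué and Mendelson (2009). They construct a dictionary of fixed functions, changing with $n$, for which least squares over the convex hull is a suboptimal way to match the best element. Our lower bound concerns standard estimators and holds at each fixed regression function satisfying our conditions. It is matched by an upper bound, so it gives a necessary and sufficient condition.

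To obtain these results, we extend the uniform IMSE approximation to a class of nonnested lists and prove an oracle inequality whose remainder does not depend on the number of models. The upper bound uses the entropy estimate of Ball and Pajor (1990). The lower bound uses the Bernoulli polynomial form of spline bias (Barrow and Smith, 1978; Zhou, Shen, and Wolfe, 1998) and an integral of Franel (1924). It follows the principle, developed by Chatterjee (2014), that the local width of a convex set determines the error of least squares over it.

## 2. INTEGRATED MEAN SQUARED ERROR WITHOUT NESTING

The observations $(y_i,z_i)$, $i=1,\dots,n$, are iid, and $z_i\in[0,1]^q$ has density $f$. Write $y_i=g(z_i)+e_i$, where $\mathbb E(e_i\mid z_i)=0$ and $\mathbb Ey_i^2<\infty$. Set $\sigma_i^2=\sigma^2(z_i)=\mathbb E(e_i^2\mid z_i)$.

Let $\langle a,b\rangle=\int abf$ and $\langle a,b\rangle_n=n^{-1}\sum_i a_ib_i$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. In the second inner product a function is identified with its vector of sample values. The Euclidean norm is $|\cdot|$, and the spectral and Frobenius norms are $\|\cdot\|_S$ and $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $n$ and may change between appearances.

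The candidate models are the first $M_n$ members of a fixed sequence of linear spaces of functions. Model $m$ has dimension $K_m$ and basis $x_m(z)$, which we take without loss of generality to be orthonormal for $\langle\cdot,\cdot\rangle$. Let $P_m$ be the orthogonal projection on this space. Set

$$r_m=g-P_mg,\qquad \zeta_m=\sup_z|x_m(z)|,\qquad x_{mi}=x_m(z_i),\qquad Q_{m\ell}=\mathbb E(x_{mi}x_{\ell i}').$$

Let $\widehat g_m$ be the least squares estimator in model $m$, and $\widehat g_{m,-i}$ the estimator which omits observation $i$. Either is replaced by zero if it is not unique or if its supremum norm exceeds $n$. Some convention is needed because a spline design matrix can be singular with positive probability. Under our assumptions, the probability that this rule is ever invoked vanishes faster than any power of $n$.

For $a\in\mathbb R^{M_n}$ write $r(a)=\sum_m a_mr_m$, and define $P(a)$ and $\widehat g(a)$ in the same way. An argument $m$ denotes the vector with all weight on model $m$. For $w$ in the unit simplex $\mathcal W_n$, let

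$$ISE_n(w)=\|\widehat g(w)-g\|^2,\qquad IMSE_n(w)=\mathbb E\,ISE_n(w),\qquad R_n=\min_{w\in\mathcal W_n}IMSE_n(w),$$

$$CV_n(w)=\frac1n\sum_{i=1}^n\Big(y_i-\sum_m w_m\widehat g_{m,-i}(z_i)\Big)^2 .$$

Our approximation to the IMSE is

$$I_n(w)=\|r(w)\|^2+\frac1n\sum_{m,\ell}w_mw_\ell V_{m\ell},\qquad V_{m\ell}=\mathbb E\big(\sigma_i^2x_{mi}'Q_{m\ell}x_{\ell i}\big).\tag{1}$$

For nested models this reduces to equation (19) of Hansen (2015).

**Assumption 1.**

1. For some constants $\underline\sigma,\overline\sigma>0$, $\sigma_i^2\ge\underline\sigma^2$ and $\mathbb E(\exp(e_i^2/\overline\sigma^2)\mid z_i)\le2$.
2. For some $\delta\in(0,1)$, $\max_{m\le M_n}\zeta_m^2\le Cn^{1-\delta}$.

**Assumption 2.** For some $\alpha>1/2$ and $\kappa>0$, and all $m$ and $\ell$:

1. $\sup_z|r_m(z)|\le Cm^{-\alpha}$.
2. $cm^\kappa\le K_m\le Cm^\kappa$.
3. $\operatorname{tr}(P_mP_\ell)\ge c\min(K_m,K_\ell)$.

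Assumption 1.1 allows heteroskedasticity and implies $\sigma_i^2\le\overline\sigma^2$. Since $K_m\le\zeta_m^2$, Assumptions 1.2 and 2.2 imply that $M_n$ grows at most polynomially. Assumption 2.3 replaces nesting, under which it holds with $c=1$. Lemma 3 verifies the conditions on the models for splines.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Fix an arbitrary $\gamma\in(0,1)$ and put $\overline I_n(w)=I_n(w)+n^{\gamma-1}$.

LEMMA 1. *Under Assumptions 1 and 2 there is an $\eta>0$ such that w.o.p., for all $w\in\mathcal W_n$,*

$$\big|ISE_n(w)-I_n(w)+2\langle e,P(w)r(w)\rangle_n\big|\le n^{-\eta}\,\overline I_n(w),\tag{2}$$

$$\big|CV_n(w)-\|e\|_n^2-ISE_n(w)-2\langle e,r(w)\rangle_n\big|\le n^{-\eta}\,\overline I_n(w).\tag{3}$$

THEOREM 1. *Under Assumptions 1 and 2, for every $\gamma\in(0,1)$,*

$$\sup_{w\in\mathcal W_n}\frac{|IMSE_n(w)-I_n(w)|}{I_n(w)+n^{\gamma-1}}\longrightarrow0 .$$

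Thus the approximation to the IMSE survives the loss of nesting. The difficulty lies in the inner products in (2) and (3). They have mean zero for each fixed $w$, but need not be small at a weight vector chosen from the data.

## 3. AN ORACLE INEQUALITY FOR JACKKNIFE AVERAGING

Let $\widehat w$ be any measurable minimizer of $CV_n(w)$ over $\mathcal W_n$, and let $\widehat m$ minimize $CV_n(m)$. The IMSE of the JMA estimator is $\mathbb E\,ISE_n(\widehat w)$. As in Hansen (2014, 2015), the weights are called *asymptotically optimal* if

$$IMSE_n(\widehat w)/R_n\longrightarrow_p1,$$

where the numerator is the function $IMSE_n(\cdot)$ evaluated at $\widehat w$. Define

$$N_n=n^{1/(2\alpha+\kappa+1)},\qquad \tau_n=N_n/n.\tag{4}$$

LEMMA 2. *Under Assumptions 1 and 2 there is a constant $C$ such that, for each fixed $\varepsilon\in(0,1]$, the following holds w.o.p. For every $T\in\{\mathrm{Id},P_1,\dots,P_{M_n}\}$, every $\rho\ge\tau_n^{1/2}$, and every $a\in\mathbb R^{M_n}$ with*

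$$\sum_m|a_m|\le2,\qquad\sum_{m>N_n}|a_m|\le N_n^{\alpha+1/2}\rho,\qquad\|r(a)\|\le\varepsilon\rho,$$

*we have $|\langle e,Tr(a)\rangle_n|\le C\rho(\varepsilon\tau_n)^{1/2}$.*

THEOREM 2. *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that w.o.p.*

$$\max\{ISE_n(\widehat w),\,IMSE_n(\widehat w)\}\le(1+\varepsilon)R_n+C_\varepsilon\tau_n.\tag{5}$$

*The same bound holds for $\mathbb E\,ISE_n(\widehat w)$ when $n$ is large. For selection, for every $\gamma\in(0,1)$,*

$$\mathbb E\,ISE_n(\widehat m)\le(1+o(1))\Big(\min_{m\le M_n}I_n(m)+n^{\gamma-1}\Big).\tag{6}$$

Inequality (6) is a version of the classical optimality of cross-validation (Li, 1987; Andrews, 1991; Hansen, 2014), included for comparison. Inequality (5) says that the remainder due to estimating the weights is at most of the order of the cost of estimating $N_n$ coefficients, however much larger $M_n$ may be. We next show that for splines this cost is really incurred.

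## 4. AVERAGING SPLINE REGRESSIONS

Let $\mathcal S_{p,k}$ be the space of tensor product splines of order $p\ge1$ (degree $p-1$) with simple knots at $1/k,\dots,(k-1)/k$ on each axis. Its dimension is $(k+p-1)^q$. Write $g\in C^{p+1/2}$ if the partial derivatives of $g$ of order $p$ are Hölder continuous with exponent $1/2$ on the cube.

**Assumption 3.** For some integer $p\ge1$:

1. The density $f$ is bounded away from zero and Hölder continuous with exponent $1/2$ on $[0,1]^q$.
2. $g\in C^{p+1/2}$, and $\partial^pg/\partial z_j^p$ is not identically zero for at least one coordinate $j$.
3. Assumption 2 holds with $\alpha=p$ and $\kappa=q$, and the candidates include $\mathcal S_{p,k}$ for all $k\le k_n$, where $k_n/N_n\to\infty$.

Beyond smoothness, Assumption 3.2 excludes only the polynomials in $\mathcal S_{p,1}$. The main example of Assumption 3.3 is the following. Fix a finite set of orders with minimum $p$ and maximum $\overline p$. The *standard list* consists of the spline spaces of these orders with $k=1,\dots,k_n$, arranged by increasing $k$, where

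$$n^{1/(2p+q)}\le k_n\le n^{(1-\delta)/q}.$$

The lower limit is the rate-optimal number of knots for splines of order $p$.

LEMMA 3. *Suppose that $f$ is bounded above and away from zero. If $g\in C^s$ for an integer $s\le p'$, the projection error of $\mathcal S_{p',k}$ has supremum norm at most $Ck^{-s}$. If $g\in C^p$, the standard list satisfies Assumptions 1.2, 2, and 3.3.*

Let $b_k$ be the projection error of $g$ for the space $\mathcal S_{p,k}$. The next lemma shows that these errors are close to orthogonal on average.

LEMMA 4. *Suppose that Assumption 3.1 holds and $g\in C^{p+1/2}$. For $J\ge1$, with $k$ and $l$ ranging over the integers in $(J,2J]$,*

$$\max_{|a_k|\le1}\Big\|\sum_ka_kb_k\Big\|\le CJ^{1/2-p},\qquad\sum_{k,l}\langle b_k,b_l\rangle^2\le CJ^{1-4p}.\tag{7}$$

*Under Assumption 3.2 we also have $\|b_k\|\ge ck^{-p}$ for all $k\ge1$.*

Our main result is the following.

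THEOREM 3. *Suppose that Assumptions 1–3 hold, so that $\tau_n=n^{-(2p+q)/(2p+q+1)}$.*

*(a) With probability tending to one, $c(R_n+\tau_n)\le ISE_n(\widehat w)\le C(R_n+\tau_n)$. Moreover,*

$$\mathbb E\,ISE_n(\widehat w)\asymp R_n+\tau_n .$$

*(b) The weights $\widehat w$ are asymptotically optimal if and only if $R_n/\tau_n\to\infty$.*

COROLLARY 1. *Take the standard list, under Assumptions 1.1, 3.1, and 3.2.*

*(a) If $2\overline p>q(2p+q)$ and $g\in C^{\overline p}$, then*

$$\mathbb E\,ISE_n(\widehat w)\asymp n^{-(2p+q)/(2p+q+1)},\qquad\mathbb E\,ISE_n(\widehat m)=O\big(n^{-2\overline p/(2\overline p+q)}\big),$$

*and the first exceeds the second by a positive power of $n$. For $q=1$ the condition on the orders is simply $\overline p>p$.*

*(b) For any $q$, if $g$ is a polynomial in $\mathcal S_{\overline p,1}$, then $\mathbb E\,ISE_n(\widehat w)\asymp\tau_n$, while $\mathbb E\,ISE_n(\widehat m)=O(n^{\gamma-1})$ for every $\gamma>0$.*

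COROLLARY 2. *Take the standard list, under Assumptions 1.1, 3.1, and 3.2. If $q=1$, the weights $\widehat w$ are not asymptotically optimal. If the list has a single order, they are asymptotically optimal if and only if $q\ge2$.*

**Remark 1.** The rate has an informal explanation. A small weight on $\mathcal S_{p,k}$ adds a multiple of $b_k$ to the residual, so JMA implicitly regresses the noise on the functions $b_k$. Fitting one such direction takes weight of order $k^p/\sqrt n$. It lowers the criterion, and raises the loss, by order $1/n$. Fitting $J$ directions with $k\asymp J$ takes total weight $J^{p+1}/\sqrt n$, which creates variance $J^{2p+q+2}/n^2$. Cross-validation detects this variance, but it offsets the spurious gain $J/n$ only when $J$ reaches $N_n$.

**Remark 2.** Optimality is often defined through the ratio $ISE_n(\widehat w)/\min_wISE_n(w)$. This ratio tends to one in probability if $R_n/\tau_n\to\infty$, by (21) below. It diverges if $R_n/\tau_n\to0$, by Theorem 3(a) and Markov's inequality. When $R_n\asymp\tau_n$ we prove failure only for the IMSE ratio.

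**Remark 3.** With homoskedastic errors of known variance, Theorems 2 and 3 and both corollaries also hold for the Mallows criterion of Hansen (2007). Their proofs use $CV_n$ only through (3), which we verify for that criterion as well.

## 5. PENALIZED JACKKNIFE AVERAGING

Remark 1 suggests charging each model in proportion to the size of its approximation error. Set $\lambda_n=n^{-1/2}\log n$, and let $\widetilde w$ minimize

$$CV_n(w)+\lambda_n\sum_mw_m\big(CV_n(m)-CV_n(\widehat m)\big)^{1/2}\tag{8}$$

over $\mathcal W_n$. This is still a quadratic program, and it uses only quantities already computed for JMA. The penalty is a relative of the weighted $\ell_1$ penalty of Bunea, Tsybakov, and Wegkamp (2007) and of $Q$-aggregation (Dai, Rigollet, and Zhang, 2012; Bellec, 2018).

Let $\mathcal W_n^0$ be the set of weight vectors whose support is a nested collection of models. It includes every single model.

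THEOREM 4. *Under Assumptions 1 and 2, for every $\gamma\in(0,1)$,*

$$\mathbb E\,ISE_n(\widetilde w)\le(1+o(1))\min_{w\in\mathcal W_n}\Big\{I_n(w)+4\lambda_n\sum_mw_mI_n(m)^{1/2}+n^{\gamma-1}\Big\}.\tag{9}$$

*In particular, $\mathbb E\,ISE_n(\widetilde w)\le(1+o(1))\big(\min_{w\in\mathcal W_n^0}I_n(w)+n^{\gamma-1}\big)$.*

COROLLARY 3. *Take the standard list, under Assumptions 1.1 and 3.1, with $g\in C^{\overline p+1/2}$. Then*

$$\mathbb E\,ISE_n(\widetilde w)=\begin{cases}O\big(n^{-(2\overline p+1)/(2\overline p+2)}(\log n)^{1/(\overline p+1)}\big),&q=1,\\[2pt] O\big(n^{-(2\overline p+1)/(2\overline p+q+1)}\big),&q\ge2.\end{cases}$$

These rates depend on the highest order. They improve on the selection rate because biases from different partitions cancel, as in Scott (1985) and Arlot and Genuer (2014). We do not claim that $\widetilde w$ attains $R_n$ itself.

## 6. PROOFS

Write $X\prec Y$ if, for every $\epsilon>0$, $X\le n^\epsilon Y$ w.o.p., uniformly in any model indices. Since $M_n$ is polynomially bounded, such bounds hold for all indices simultaneously. We use five published results.

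**(A)** For independent centered Hilbert-space variables $\xi_i$ and $s\ge2$,
$$\mathbb E\Big|\sum_i\xi_i\Big|^s\le A_s\Big\{\Big(\sum_i\mathbb E|\xi_i|^2\Big)^{s/2}+\sum_i\mathbb E|\xi_i|^s\Big\}$$
(Hansen, 2015, Thm. 1).

**(B)** Let $\xi_i$ be iid vectors of polynomially bounded dimension, with $|\xi_i|^2\le Cn^{1-b}$ for some $b\in(0,1)$ and $\|\mathbb E\xi_i\xi_i'\|_S\le C$. Then $\|n^{-1}\sum_i\xi_i\xi_i'-\mathbb E\xi_i\xi_i'\|_S\prec n^{-b/2}$. This follows from the matrix Bernstein inequality (Vershynin, 2018, Thm. 5.4.1).

**(C)** Conditionally on the regressors, for a fixed vector $a$, a fixed matrix $A$, and $t\ge1$,
$$\mathbb P(|a'e|>t|a|)\le2\exp(-ct^2),\qquad\mathbb P(|e'Ae-\mathbb Ee'Ae|>t\|A\|_F)\le2\exp(-ct)$$
(Vershynin, 2018, Thms. 2.6.3 and 6.2.1). In particular, $|Ae|\prec\|A\|_F$.

**(D)** Let $\mathcal K\subset\mathbb R^n$ contain zero and have radius at most $d$ and metric entropy $H(t)$ in the norm $\|\cdot\|_n$. With conditional probability at least $1-2\exp(-u^2)$,
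$$\sup_{v\in\mathcal K}|\langle e,v\rangle_n|\le Cn^{-1/2}\Big(\int_0^{2d}H(t)^{1/2}dt+ud\Big)$$
(Dudley's inequality; Vershynin, 2018, Thm. 8.1.6).

**(E)** If vectors $v_m$ in a Hilbert space have norms at most $m^{-\alpha}$, their absolutely convex hull has metric entropy at most $C_\alpha t^{-2/(2\alpha+1)}$ at radius $t$ (Ball and Pajor, 1990; Carl, 1997).

**Proof of Lemma 1.** Put $S_m=n^{-1}\sum_ix_{mi}e_i$, $u_m=x_m'S_m$, and $u(w)=\sum_mw_mu_m$. Then $\mathbb E\langle u_m,u_\ell\rangle=V_{m\ell}/n$, so

$$I_n(w)=\|r(w)\|^2+\mathbb E\|u(w)\|^2=\mathbb E\|r(w)-u(w)\|^2.\tag{10}$$

The function $u(w)$ is the sample average of $e_i$ times the kernel of $P(w)$ evaluated at $(\cdot,z_i)$. Assumptions 1.1 and 2.3 therefore give

$$nI_n(w)\ge\underline\sigma^2\operatorname{tr}\big(P(w)^2\big)\ge c\sum_{m,\ell}w_mw_\ell\min(K_m,K_\ell).\tag{11}$$

For any numbers $a_m\in[1,Cn]$, grouping them in dyadic intervals and applying the Cauchy–Schwarz inequality across the groups shows that

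$$\Big(\sum_mw_ma_m^{1/2}\Big)^2\le C\log n\sum_{m,\ell}w_mw_\ell\min(a_m,a_\ell).\tag{12}$$

Hence $\Lambda=\sum_mw_mK_m^{1/2}$ satisfies $1\le\Lambda^2\le CnI_n(w)\log n$.

Call a term *negligible* if, for some $\eta>0$, it is w.o.p. at most $n^{-\eta}\overline I_n(w)$ in absolute value for all $w$. Set $\theta=\max(1/2,1-2\alpha/\kappa)<1$. Since $n\overline I_n(w)\ge n^\gamma$, a term is negligible if, uniformly in $w$, it is

$$\prec n^{-1}\big(n^{-\delta/2}\Lambda^2+\Lambda^{2\theta}\big).\tag{13}$$

This includes terms which are $\prec\Lambda/n$.

We first record bounds which involve only the regressors. Let $\widehat Q_{m\ell}=n^{-1}\sum_ix_{mi}x_{\ell i}'$. Applying (B) to the stacked vector $(x_{mi}',x_{\ell i}')'$ gives

$$\|\widehat Q_{m\ell}-Q_{m\ell}\|_S\prec n^{-\delta/2}.\tag{14}$$

The vector $\mathbf r_i=(r_m(z_i))_{m\le M_n}$ has bounded length because $\alpha>1/2$. Apply (B) to $(\mathbb E\mathbf r_i\mathbf r_i'+n^{\gamma-1}\mathrm{Id})^{-1/2}\mathbf r_i$. This shows that w.o.p., for all $a\in\mathbb R^{M_n}$,

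$$\big|\|r(a)\|_n^2-\|r(a)\|^2\big|\le n^{-\gamma/4}\big(\|r(a)\|^2+n^{\gamma-1}|a|^2\big).\tag{15}$$

If iid variables satisfy $|\xi_i|\le b|x_{\ell i}|$, then $\mathbb E|\xi_i|^s\le b^sK_\ell(Cn)^{s/2-1}$. By (A) and Markov's inequality, their centered average is $\prec b(K_\ell/n)^{1/2}$. With $G_{\ell m}=n^{-1}\sum_ix_{\ell i}r_m(z_i)-\mathbb E\,x_{\ell i}r_m(z_i)$, this gives

$$|G_{\ell m}|\prec m^{-\alpha}(K_\ell/n)^{1/2},\qquad\Big|\frac1n\sum_i\sigma_i^2x_{mi}'Q_{m\ell}x_{\ell i}-V_{m\ell}\Big|\prec K_\ell^{1/2}.\tag{16}$$

By (14) and Assumption 1.2, w.o.p. all full and leave-one-out design matrices have eigenvalues in $[1/2,2]$. Also $\|y\|_n\le C$ w.o.p., since $g$ is bounded. All the least squares fits are then unique and have supremum norm at most $C\zeta_m\le n$, so none is replaced by zero.

Let $X_m$ be the $n\times K_m$ regressor matrix. By (C) and (14), $|S_m|\prec(K_m/n)^{1/2}$. Moreover, $n\langle u_m,u_\ell\rangle=e'Ae$ with $A=X_mQ_{m\ell}X_\ell'/n$, and $\|A\|_F\le CK_\ell^{1/2}$ w.o.p. Thus (C), (14), and (16) yield

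$$\begin{aligned}
|\langle u_m,u_\ell\rangle-V_{m\ell}/n|&\prec K_\ell^{1/2}/n,\\
|\langle u_m,u_\ell\rangle_n-\langle u_m,u_\ell\rangle|&\prec n^{-\delta/2}(K_mK_\ell)^{1/2}/n,\\
|\langle r_m,u_\ell\rangle_n-\langle r_m,u_\ell\rangle|=|G_{\ell m}'S_\ell|&\prec K_\ell^{1/2}/n .
\end{aligned}$$

Multiply by $w_mw_\ell$ and sum. Each resulting error is negligible by (13). Using (15) and the identity $\langle r(w),u(w)\rangle=\langle e,P(w)r(w)\rangle_n$, we find that both $\|r(w)-u(w)\|^2$ and $\|r(w)-u(w)\|_n^2$ equal

$$I_n(w)-2\langle e,P(w)r(w)\rangle_n+\text{negligible},\tag{17}$$

and that both are w.o.p. at most $C\overline I_n(w)$.

Now define $\Delta_m$ by $g-\widehat g_m=r_m-u_m-\Delta_m$. The normal equations give, w.o.p.,

$$\Delta_m=x_m'\big\{(\widehat Q_{mm}^{-1}-\mathrm{Id})S_m+\widehat Q_{mm}^{-1}G_{mm}\big\}.$$

Consequently

$$\|\Delta_m\|+\|\Delta_m\|_n\prec(n^{-\delta/2}+m^{-\alpha})(K_m/n)^{1/2}.\tag{18}$$

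Since $m^{-\alpha}K_m^{1/2}\le CK_m^{\theta/2}$, Jensen's inequality and (13) show that $\|\sum_mw_m\Delta_m\|^2$ is negligible. With (17) and the Cauchy–Schwarz inequality, this proves (2).

For (3), let $H_m$ be the hat matrix, with diagonal entries $h_{mi}$, and let $D_m=\operatorname{diag}(h_{mi}/(1-h_{mi}))$. W.o.p. $h_{mi}\le Cn^{-\delta}$ and $\sum_ih_{mi}=K_m$, so $\|D_m\|_F\le Cn^{-\delta/2}K_m^{1/2}$. The vector of leave-one-out residuals is

$$\widetilde e_m=(\mathrm{Id}+D_m)(\mathrm{Id}-H_m)(e+r_m)=e+r_m-u_m-\widetilde\Delta_m,$$

where $\widetilde\Delta_m=\Delta_m-D_m(\mathrm{Id}-H_m)(e+r_m)$. We have

$$|D_m(\mathrm{Id}-H_m)e|\prec\|D_m\|_F,\qquad|D_mr_m|\le C\|D_m\|_F,\qquad|H_mr_m|\prec m^{-\alpha}K_m^{1/2},$$

the last by (16). Thus $\|\widetilde\Delta_m\|_n$ obeys the bound in (18). With $\widetilde e(w)=\sum_mw_m\widetilde e_m$, it follows that $\|\widetilde e(w)-e\|_n^2$ also has the expansion (17).

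Finally, $\widetilde e_m-e-r_m=-\widetilde H_m(e+r_m)$, where $\widetilde H_m=H_m-D_m(\mathrm{Id}-H_m)$. This matrix has zero diagonal, and $\|\widetilde H_m\|_F+|\widetilde H_mr_m|\prec K_m^{1/2}$. By (C),

$$|\langle e,\widetilde e(w)-e-r(w)\rangle_n|\prec\Lambda/n .$$

Since $CV_n(w)=\|e\|_n^2+\|\widetilde e(w)-e\|_n^2+2\langle e,\widetilde e(w)-e\rangle_n$, we obtain (3).

For the Mallows criterion in Remark 3, repeat the last two paragraphs with $D_m=0$. Its penalty $2\sigma^2\sum_mw_mK_m/n$ centers the quadratic forms $e'H_me$, so (3) again follows. ■

**Proof of Theorem 1.** We have shown that $\|\sum_mw_m\Delta_m\|^2$ is negligible. Since $\|\widehat g_m\|\le n$, we also have $\mathbb E\|\Delta_m\|^4\le Cn^4$. Applying the Cauchy–Schwarz inequality on the exceptional event gives $\mathbb E\|\sum_mw_m\Delta_m\|^2=o(\overline I_n(w))$ uniformly in $w$. The result follows from (10) and Minkowski's inequality. ■

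Until the end of the proof of Theorem 3, write $N=N_n$ and $\tau=\tau_n$. Except in the proof of (6), choose $\gamma<1/(2\alpha+\kappa+1)$, so that $n^{\gamma-1}=o(\tau)$.

**Proof of Lemma 2.** By (14) and (15), w.o.p. $\|Tr_m\|_n\le Cm^{-\alpha}$ and $\|Tr(a)\|_n\le2\varepsilon\rho$ for all admissible $T,a,\rho$. Condition on regressors for which this holds, and fix $T$.

Let $\Pi$ be the projection in $\mathbb R^n$ on the span of $\{Tr_m:m\le N\}$. By (C), $\|\Pi e\|_n^2\le C\tau$ w.o.p. Hence $|\langle e,\Pi Tr(a)\rangle_n|\le C\varepsilon\rho\tau^{1/2}$.

The vector $(\mathrm{Id}-\Pi)Tr(a)/\rho$ has empirical norm at most $2\varepsilon$. It lies in $N^{\alpha+1/2}$ times the absolutely convex hull of the vectors $(\mathrm{Id}-\Pi)Tr_m$, because those with $m\le N$ vanish. The set $\mathcal K$ of vectors with these two properties depends on neither $a$ nor $\rho$. By (E), its entropy is at most $CNt^{-2/(2\alpha+1)}$. Taking $u=N^{1/2}$ in (D), w.o.p.

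$$\sup_{v\in\mathcal K}|\langle e,v\rangle_n|\le C\tau^{1/2}\big(\varepsilon^{2\alpha/(2\alpha+1)}+\varepsilon\big)\le C(\varepsilon\tau)^{1/2}.$$

Add the two bounds and take a union bound over $T$. ■

**Proof of Theorem 2.** By (11), Assumption 2.2, and (4),

$$\sum_{m>N}w_m\le C\big(nI_n(w)N^{-\kappa}\big)^{1/2}=CN^{\alpha+1/2}I_n(w)^{1/2}.\tag{19}$$

Apply Lemma 2 with $a=w$, $\varepsilon=1$, and $\rho=C(I_n(w)+\tau)^{1/2}$. W.o.p., for all $w\in\mathcal W_n$,

$$|\langle e,r(w)\rangle_n|+|\langle e,P(w)r(w)\rangle_n|\le C\{\tau(I_n(w)+\tau)\}^{1/2}.\tag{20}$$

Write $CV_n^0(w)=CV_n(w)-\|e\|_n^2$. By Lemma 1, Theorem 1, and (20), for each $\varepsilon>0$ we have w.o.p., for all $w$,

$$|CV_n^0(w)-I_n(w)|+|ISE_n(w)-I_n(w)|+|IMSE_n(w)-I_n(w)|\le\varepsilon I_n(w)+C_\varepsilon\tau.\tag{21}$$

Let $w^*$ be a nonrandom minimizer of $I_n$ on $\mathcal W_n$, and set $I^*=I_n(w^*)$. Since $CV_n^0(\widehat w)\le CV_n^0(w^*)$,

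$$(1-\varepsilon)I_n(\widehat w)\le(1+\varepsilon)I^*+2C_\varepsilon\tau.\tag{22}$$

Theorem 1 gives $R_n=(1+o(1))I^*+o(\tau)$. Now (5) follows from (21) and (22) after adjusting $\varepsilon$. The bound in expectation follows because $ISE_n(w)\le Cn^2$ for every sample.

For (6), let $\gamma$ be arbitrary. By (14), (15), and (C) with $t=(\log n)^{3/4}$, w.o.p.

$$\max_T|\langle e,Tr_m\rangle_n|\le C(\log n)^{3/4}\big(\overline I_n(m)/n\big)^{1/2}\quad\text{for all }m,\tag{23}$$

where $T$ ranges as in Lemma 2. The right side is $o(\overline I_n(m))$. By Lemma 1, w.o.p. and uniformly in $m$,

$$CV_n^0(m)+n^{\gamma-1}=(1+o(1))\overline I_n(m),\qquad ISE_n(m)\le(1+o(1))\overline I_n(m),\tag{24}$$

with nonrandom bounds on the $o(1)$ terms. This proves (6). ■

**Proof of Lemma 3.** We use standard properties of the tensor product B-splines $B_\mu$ spanning $\mathcal S_{p',k}$ (Schumaker, 2007, Chaps. 4 and 12). They are nonnegative and sum to one. Each is supported on a bounded number of adjacent cells and has integral of order $k^{-q}$. They satisfy

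$$\Big\|\sum_\mu c_\mu B_\mu\Big\|^2\asymp k^{-q}\sum_\mu c_\mu^2.\tag{25}$$

There is also a linear quasi-interpolant which reproduces $\mathcal S_{p',k}$. Its values on a cell are bounded by a constant times the supremum of its argument over a bounded number of neighboring cells.

By (25), $\zeta^2\le Ck^q$ for this space, which gives Assumption 1.2. The position $m$ of the space on the list is of order $k$, which gives Assumption 2.2.

The projections are uniformly bounded in supremum norm (Huang, 2003). We recall the argument. Multiply the Gram matrix of the $B_\mu$ by a constant of order $k^q$ to obtain $\Gamma$ with $c\,\mathrm{Id}\le\Gamma\le\mathrm{Id}$. In the series $\Gamma^{-1}=\sum_j(\mathrm{Id}-\Gamma)^j$, the $j$th term has norm at most $(1-c)^j$ and at most $C(1+j)^q$ nonzero entries in each row. The absolute row sums of $\Gamma^{-1}$ are therefore bounded, as required. Taylor's theorem and the quasi-interpolant now give the error bound $Ck^{-s}$, and hence Assumption 2.1.

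For Assumption 2.3, let $P$ and $P'$ project on two of the spaces, with $k\le k'$. Let $B_\mu$ be a B-spline of the first. Let $h$ be the sum of the B-splines of the second whose supports meet that of $B_\mu$. Then $h=1$ on the support of $B_\mu$, and $\|h\|^2\le Ck^{-q}$. Thus

$$\|P'B_\mu\|\ge\langle B_\mu,h\rangle/\|h\|\ge ck^{-q/2}.$$

By (25), $\sum_\mu B_\mu\otimes B_\mu\le Ck^{-q}P$ as operators. It follows that $\operatorname{tr}(PP')\ge ck^q\sum_\mu\|P'B_\mu\|^2\ge ck^q$. Finally, $k_n/N_n\to\infty$ by the definition of the list. ■

**Proof of Lemma 4.** Let $\beta$ be the periodic extension from $[0,1)$ of the $p$th Bernoulli polynomial, divided by $p!$. It has mean zero and Fourier coefficients $-(2\pi ih)^{-p}$, $h\ne0$. The function $t^p/p!-k^{-p}\beta(kt)$ is a spline of order $p$ with knots at the multiples of $1/k$. In this proof $z_j$ denotes the $j$th coordinate of $z$. Set $g_j=\partial^pg/\partial z_j^p$ and

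$$\chi_k(z)=k^{-p}\sum_{j=1}^qg_j(z)\beta(kz_j).$$

We claim that

$$\|b_k-\chi_k\|\le Ck^{-p-1/2}.\tag{26}$$

Fix a point $z^0$. Subtracting $k^{-p}\sum_jg_j(z^0)\beta(kz_j)$ from the degree $p$ Taylor polynomial of $g$ at $z^0$ gives an element of $\mathcal S_{p,k}$. At distances $O(1/k)$ from $z^0$, this element is within $Ck^{-p-1/2}$ of $g-\chi_k$. The quasi-interpolant of $g-\chi_k$ therefore has uniform error $O(k^{-p-1/2})$. If $P$ is the projection on $\mathcal S_{p,k}$, it follows that $\|b_k-(\chi_k-P\chi_k)\|\le Ck^{-p-1/2}$.

All but $O(k^{q-1})$ of the $B_\mu$ are products of full cardinal B-splines. For these, $\int\beta(kz_j)B_\mu(z)\,dz=0$, because the integer translates of a cardinal B-spline sum to one and $\beta$ has mean zero. Hölder continuity of $g_jf$ then gives $|\langle\chi_k,B_\mu\rangle|\le Ck^{-p-q-1/2}$. For the remaining $B_\mu$ the bound is $Ck^{-p-q}$. By (25),

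$$\|P\chi_k\|^2\le Ck^q\sum_\mu\langle\chi_k,B_\mu\rangle^2\le Ck^{-2p-1},$$

which proves (26).

Parseval's identity gives Franel's formula

$$F_{kl}=\int_0^1\beta(kt)\beta(lt)\,dt=c_p\left(\frac{\gcd(k,l)^2}{kl}\right)^p,\qquad c_p=\int_0^1\beta^2 .$$

Since $\sum_{k,l\le2J}\gcd(k,l)^2\le\sum_{d\le2J}d^2(2J/d)^2\le8J^3$, the sums of $F_{kl}$ and of $F_{kl}^2$ over $k,l\in(J,2J]$ are $O(J)$. As $F_{kl}\ge0$, this implies $\|\sum_ka_k\chi_k\|\le CJ^{1/2-p}$ whenever $|a_k|\le1$. Adding the errors (26) proves the first part of (7).

For the second part, let $\mathbf B$ be the operator $a\mapsto\sum_ka_kb_k$. The sum to be bounded is $\|\mathbf B\|_4^4$, where $\|\cdot\|_4$ is the Schatten 4-norm. The operator with columns $\chi_k$ is a sum of $q$ operators, each with Schatten 4-norm at most $CJ^{-p}(\sum F_{kl}^2)^{1/4}\le CJ^{1/4-p}$. By (26), the operator with columns $b_k-\chi_k$ has Hilbert–Schmidt norm, and hence Schatten 4-norm, at most $CJ^{-p}$. The triangle inequality completes (7).

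Finally, $\beta(kz_j)\beta(kz_{j'})$ converges weakly to $c_p$ if $j=j'$ and to zero otherwise. By (26), $k^{2p}\|b_k\|^2\to c_p\sum_j\|g_j\|^2$, which is positive under Assumption 3.2. No $b_k$ vanishes, since otherwise every $g_j$ would vanish. This proves the lower bound. ■

Lemma 4 has the following consequence. Suppose that $v$ puts equal weights on the models $\mathcal S_{p,k}$ for at least a fixed positive fraction of the integers $k\in(J,2J]$. Then

$$I_n(v)\le C\big(J^{-2p-1}+J^q/n\big),\tag{27}$$

where $C$ depends on the fraction. Under Assumption 3, put $\omega=N^{(1-q)/2}\le1$. Since $n=N^{2p+q+1}$,

$$N^{-p}n^{-1/2}=\tau/\omega,\qquad N^{-2p-1}=N^q/n=\tau/\omega^2.\tag{28}$$

The next lemma constructs a weight vector which has small IMSE and is well aligned with the noise.

LEMMA 5. *Suppose that Assumptions 1–3 hold, and fix $L\ge1$ and $\Theta>0$. Let $U$ be either $\mathrm{Id}$ or $\mathrm{Id}-P(w)$ for a nonrandom $w\in\mathcal W_n$. Let $\mathcal G$ be a nonrandom set consisting of at least half of the integers in $(LN,2LN]$, with $\|Ub_k\|\ge\|b_k\|/2$ for $k\in\mathcal G$. There is a constant $C$ such that, with probability tending to one, some $v\in\mathcal W_n$ supported on $\{\mathcal S_{p,k}:k\in\mathcal G\}$ satisfies*

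$$\omega\langle e,Ur(v)\rangle_n\le-\Theta\tau,\qquad\omega^2I_n(v)\le C\tau .$$

**Proof of Lemma 5.** For $k\in\mathcal G$ let $\psi_k=Ub_k$. The operator $U$ is a contraction, so Lemmas 3 and 4 give $\|\psi_k\|\asymp N^{-p}$. By (28), the standard deviation $s_k$ of $\langle e,\psi_k\rangle_n$ is of exact order $\tau/\omega$. Put $Y_k=\langle e,\psi_k\rangle_n/s_k$.

This is a standardized sum of iid variables. Since $\|\psi_k\|_\infty\le\|b_k\|_\infty+\max_m\zeta_m\|b_k\|$, its third-moment Lyapunov ratio is at most

$$C\|\psi_k\|_\infty/(n^{1/2}\|\psi_k\|)\le Cn^{-\delta/2}.$$

Multiplication by $\sigma(z)$ is a bounded operator. With $\mathbf B$ as in the previous proof and $J=LN$, (7) gives

$$\sum_{k,l\in\mathcal G}\operatorname{cov}(Y_k,Y_l)^2\le CN^{4p}\|\sigma U\mathbf B\|_4^4\le CN .$$

Thus all but $O(N^{3/2})$ pairs have correlation at most $N^{-1/4}$ in absolute value.

By Lyapunov's theorem and the Cramér–Wold device, $Y_k$ is asymptotically standard normal along any sequence of indices. Likewise, $(Y_k,Y_l)$ is asymptotically a pair of independent standard normals along any sequence of the weakly correlated pairs. Since the sequences are arbitrary, both convergences are uniform.

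Choose a constant $\Theta'$ with $\Theta's_k\ge\Theta\tau/\omega$ for all $k\in\mathcal G$. By Chebyshev's inequality, the fraction of $k\in\mathcal G$ with $Y_k\le-\Theta'$ converges in probability to $\Phi(-\Theta')>0$, where $\Phi$ is the normal distribution function. Let $v$ put equal weights on these models, which are on the list because $k_n/N\to\infty$. The first assertion holds by construction, and the second follows from (27) and (28). ■

**Proof of Theorem 3.** The upper bounds in (a) and the sufficiency in (b) follow from Theorem 2. Recall that $R_n=(1+o(1))I^*+o(\tau)$.

*Lower bound in (a).* By (21), there is a constant $A$ such that $I^*\ge A\tau$ implies $ISE_n(\widehat w)\ge I^*/4$ w.o.p. It remains to prove that $ISE_n(\widehat w)\ge c\tau$, with probability tending to one, along the sample sizes for which $I^*<A\tau$.

For these $n$, (22) and (20) show that w.o.p. $I_n(\widehat w)\le C\tau$ and $|\langle e,r(\widehat w)\rangle_n|\le C_1\tau$. Apply Lemma 5 with $U=\mathrm{Id}$, $L=1$, $\Theta=C_1+1$, and $\mathcal G$ equal to all the integers in $(N,2N]$. For a fixed $t\in(0,1]$ set

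$$w_t=(1-t\omega)\widehat w+t\omega v .$$

Then $I_n(w_t)\le C\tau$, and

$$\langle e,r(w_t)-r(\widehat w)\rangle_n\le t(-\Theta+\omega C_1)\tau\le-t\tau .$$

By (21), $\omega^2ISE_n(v)\le C_2\tau$, with $C_2$ not depending on $t$. The triangle inequality gives $ISE_n(w_t)\le2\,ISE_n(\widehat w)+2C_2t^2\tau$. Since $\widehat w$ minimizes the criterion, (3) implies

$$0\le CV_n(w_t)-CV_n(\widehat w)\le ISE_n(\widehat w)+2C_2t^2\tau-2t\tau+o(\tau).$$

Taking $t=\min(1,1/(2C_2))$ gives $ISE_n(\widehat w)\ge t\tau/2$ with probability tending to one. The lower bound in expectation follows.

*Necessity in (b).* If $R_n/\tau$ does not diverge, we may pass to a subsequence along which $I^*\le A\tau$ for some $A$. We show that, for some $\varepsilon>0$,

$$\mathbb P\big(I_n(\widehat w)>I^*+\varepsilon^2\tau\big)\longrightarrow1.\tag{29}$$

By Theorem 1, this keeps $IMSE_n(\widehat w)/R_n$ away from one.

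Put $Z(w)=2\langle e,(\mathrm{Id}-P(w))r(w)\rangle_n$. By Lemma 1, w.o.p.

$$CV_n^0(w)=I_n(w)+Z(w)+o(\tau)\tag{30}$$

uniformly over any set on which $I_n(w)=O(\tau)$. Since $w^*$ is nonrandom, (C), (14), and (15) give

$$\max_T|\langle e,Tr(w^*)\rangle_n|\prec(\tau/n)^{1/2}=N^{-1/2}\tau.\tag{31}$$

We first find weights at which the criterion is well below $I^*$. Let $J=LN$ and $U=\mathrm{Id}-P(w^*)$. By the Cauchy–Schwarz inequality for traces, (11), and (7),

$$\sum_{J<k\le2J}\langle b_k,P(w^*)b_k\rangle\le\big(\operatorname{tr}P(w^*)^2\big)^{1/2}\Big(\sum_{k,l}\langle b_k,b_l\rangle^2\Big)^{1/2}\le C(A/L)^{1/2}J^{1-2p}.$$

The summands are nonnegative, and $\|b_k\|^2\ge cJ^{-2p}$. Fix $L$ so large that at least three quarters of these $k$ satisfy $\langle b_k,P(w^*)b_k\rangle\le\|b_k\|^2/2$. For them, $\|Ub_k\|\ge\|b_k\|/2$.

Let $I_n(a,a')$ be the symmetric bilinear form associated with (1), which is positive semidefinite by (10). Let $\iota_k$ put all weight on $\mathcal S_{p,k}$. The first-order condition for $w^*$ gives $I_n(\iota_k,w^*)\ge I^*\ge0$. By the Cauchy–Schwarz inequality, (27), and (28), the average of $\omega I_n(\iota_k,w^*)$ over $k\in(J,2J]$ is at most $C\tau$. Hence at least three quarters of these $k$ satisfy $\omega I_n(\iota_k,w^*)\le C_3\tau$.

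Let $\mathcal G$ consist of the $k$ with both properties, and take $v$ from Lemma 5 with $\Theta=C_3+1$. For a fixed $t\in(0,1/2]$ set $s=t\omega$ and $w_t=(1-s)w^*+sv$. Expanding, and using (31) for the terms containing $r(w^*)$,

$$\begin{aligned}
I_n(w_t)&=(1-s)^2I^*+2s(1-s)I_n(v,w^*)+s^2I_n(v),\\
Z(w_t)&=2s(1-s)\langle e,Ur(v)\rangle_n+s^2Z(v)+o(\tau).
\end{aligned}$$

The two terms with factor $2s(1-s)$ sum to at most $2t(1-s)(C_3-\Theta)\tau\le-t\tau$. By Lemma 5 and (20), the two terms with factor $s^2$ sum to at most $Ct^2\tau$. Choose $t$ small and use (30). There is then a $c_0>0$ such that, with probability tending to one,

$$CV_n^0(\widehat w)\le CV_n^0(w_t)\le I^*-c_0\tau.\tag{32}$$

Now let $w$ be any weight vector with $I_n(w)\le I^*+\varepsilon^2\tau$, where $\varepsilon\le1$. The first-order condition gives

$$\|r(w-w^*)\|^2\le I_n(w-w^*,w-w^*)\le I_n(w)-I^*\le\varepsilon^2\tau .$$

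By (19), Lemma 2 applies to $a=w-w^*$ with $\rho=C\tau^{1/2}$, where $C\ge1$ does not depend on $\varepsilon$. Together with (31), it gives $|Z(w)|\le C_4\varepsilon^{1/2}\tau+o(\tau)$, with $C_4$ not depending on $\varepsilon$. By (30), w.o.p. every such $w$ satisfies

$$CV_n^0(w)\ge I^*-C_4\varepsilon^{1/2}\tau-o(\tau).$$

If $C_4\varepsilon^{1/2}<c_0$, then (32) shows that, with probability tending to one, $\widehat w$ is not among these vectors. This proves (29). ■

**Proof of Corollary 1.** Lemma 3 verifies the remaining assumptions. In case (a), the model $\mathcal S_{\overline p,k}$ with $k\asymp n^{1/(2\overline p+q)}$ has $I_n=O(n^{-2\overline p/(2\overline p+q)})$. The condition on the orders is equivalent to $q/(2\overline p+q)<1/(2p+q+1)$, so this rate is smaller than $\tau_n$ by a power of $n$. In case (b), the model $\mathcal S_{\overline p,1}$ has $I_n=O(1/n)$. In both cases $R_n=o(\tau_n)$ by Theorem 1. The conclusions follow from Theorem 3(a) and (6). ■

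**Proof of Corollary 2.** If $q=1$, then (27) with $J=N_n$ and Theorem 1 give $R_n=O(\tau_n)$, and Theorem 3(b) applies.

Suppose that $q\ge2$ and the list has the single order $p$. Let $j$ be a median of the distribution which $w$ places on $k$. By Lemma 4,

$$\|g\|\,\|r(w)\|\ge\langle g,r(w)\rangle=\sum_kw_k\|b_k\|^2\ge cj^{-2p}.$$

By (11), $nI_n(w)\ge cj^q$. Hence $I_n(w)\ge c(j^{-4p}+j^q/n)\ge cn^{-4p/(4p+q)}$. For $q\ge2$ we have $q/(4p+q)\ge1/(2p+1)>1/(2p+q+1)$. Thus $R_n/\tau_n\to\infty$, and Theorem 3(b) applies again. ■

**Proof of Theorem 4.** Put $A(w)=\sum_mw_m\overline I_n(m)^{1/2}$. By Lemma 1 and (23), w.o.p. and uniformly in $w$, both $CV_n^0(w)$ and $ISE_n(w)$ equal

$$I_n(w)+o\big(\overline I_n(w)+\lambda_nA(w)\big).\tag{33}$$

Let $a_n=\min_m\overline I_n(m)^{1/2}$. By (24), w.o.p.

$$\tfrac12\overline I_n(m)^{1/2}-2a_n\le\big(CV_n(m)-CV_n(\widehat m)\big)^{1/2}\le2\overline I_n(m)^{1/2}\quad\text{for all }m.$$

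Compare (8) at $\widetilde w$ and at an arbitrary $w$, and use $a_n\le A(w)$. This gives

$$\overline I_n(\widetilde w)+\tfrac12\lambda_nA(\widetilde w)\le(1+o(1))\big(\overline I_n(w)+4\lambda_nA(w)\big).$$

By (33), $ISE_n(\widetilde w)$ is at most $1+o(1)$ times the left side. Since $\lambda_nn^{(\gamma-1)/2}=o(n^{\gamma-1})$ and $ISE_n\le Cn^2$, taking expectations proves (9).

Now let $w\in\mathcal W_n^0$. On its support, $\langle r_m,r_\ell\rangle=\min(\|r_m\|^2,\|r_\ell\|^2)$. Apply (12) with $a_m=1+n\|r_m\|^2$ and with $a_m=K_m$. Using (11) and $I_n(m)\le\|r_m\|^2+\overline\sigma^2K_m/n$, we obtain

$$\lambda_n\sum_mw_mI_n(m)^{1/2}\le C\lambda_n\big(\overline I_n(w)\log n\big)^{1/2}=o(\overline I_n(w))$$

uniformly on $\mathcal W_n^0$. This proves the second assertion. ■

**Proof of Corollary 3.** In (9), take $\gamma$ small and put equal weights on $\mathcal S_{\overline p,k}$, $J<k\le2J$. By Lemma 3 and (27), applied with order $\overline p$, the bound is at most

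$$C\big\{J^{-2\overline p-1}+J^q/n+\lambda_nJ^{-\overline p}+\lambda_n(J^q/n)^{1/2}+n^{\gamma-1}\big\}.$$

Choose $J=(n\log^2n)^{1/(2\overline p+2)}$ if $q=1$, and $J=n^{1/(2\overline p+q+1)}$ if $q\ge2$. In both cases $2J\le k_n$ for large $n$, and every term is $O(J^q/n)$. ■

## REFERENCES

Andrews, D.W.K. (1991) Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics* 47, 359–377.

Arlot, S. & R. Genuer (2014) Analysis of purely random forests bias. arXiv:1407.3939.

Ball, K. & A. Pajor (1990) The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, London Mathematical Society Lecture Note Series, vol. 158, pp. 25–32. Cambridge University Press.

Barrow, D.L. & P.W. Smith (1978) Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quarterly of Applied Mathematics* 36, 293–304.

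Bellec, P.C. (2018) Optimal bounds for aggregation of affine estimators. *The Annals of Statistics* 46, 30–59.

Breiman, L. (1996) Stacked regressions. *Machine Learning* 24, 49–64.

Bunea, F., A.B. Tsybakov, & M.H. Wegkamp (2007) Aggregation for Gaussian regression. *The Annals of Statistics* 35, 1674–1697.

Carl, B. (1997) Metric entropy of convex hulls in Hilbert spaces. *Bulletin of the London Mathematical Society* 29, 452–458.

Chatterjee, S. (2014) A new perspective on least squares under convex constraint. *The Annals of Statistics* 42, 2340–2381.

Chen, X., J.M. Klusowski, & Y.S. Tan (2023) Error reduction from stacked regressions. arXiv:2309.09880.

Cui, B. & Y. Yang (2026) Non-nested least-squares model averaging: Oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Dai, D., P. Rigollet, & T. Zhang (2012) Deviation optimal learning using greedy $Q$-aggregation. *The Annals of Statistics* 40, 1878–1905.

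Franel, J. (1924) Les suites de Farey et le problème des nombres premiers. *Göttinger Nachrichten*, 198–201.

Hansen, B.E. (2007) Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B.E. (2014) Nonparametric sieve regression: Least squares, averaging least squares, and cross-validation. In J.S. Racine, L. Su, & A. Ullah (eds.), *Handbook of Applied Nonparametric and Semiparametric Econometrics and Statistics*. Oxford University Press.

Hansen, B.E. (2015) The integrated mean squared error of series regression and a Rosenthal Hilbert-space inequality. *Econometric Theory* 31, 337–361.

Hansen, B.E. & J.S. Racine (2012) Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Huang, J.Z. (2003) Local asymptotics for polynomial spline regression. *The Annals of Statistics* 31, 1600–1635.

Lecué, G. & S. Mendelson (2009) Aggregation via empirical risk minimization. *Probability Theory and Related Fields* 145, 591–613.

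Li, K.-C. (1987) Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *The Annals of Statistics* 15, 958–975.

Peng, J. (2025) Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026) Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J. & Y. Yang (2022) On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.

Schumaker, L.L. (2007) *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Scott, D.W. (1985) Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *The Annals of Statistics* 13, 1024–1040.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Wan, A.T.K., X. Zhang, & G. Zou (2010) Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

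Zhang, X. (2021) A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhou, S., X. Shen, & D.A. Wolfe (1998) Local asymptotics for regression splines and confidence regions. *The Annals of Statistics* 26, 1760–1782.
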